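# A Dichotomy for Subgame-Perfect Equilibria With Discounted Reachability Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategy Logic with discounting was designed for games in which agents lose value by waiting, and it admits arbitrary discounting functions. We study which of these functions allow the pure subgame-perfect equilibria of a game to be verified. Our games are finite, deterministic and turn-based. Each goal is a positive Boolean combination of discounted reachability formulas, over a fixed finite set of positive, non-oscillating discounting functions that may depend on the agent.

We prove a dichotomy. If the functions available to each agent stay within a bounded time shift of one another, then deciding whether some equilibrium satisfies an LTL property is PSPACE-complete. In every other case the problem is undecidable for three agents, and the worst equilibrium payoff cannot be approximated. For shares of a pie whose size is given by an exp-log expression, the problem is therefore decidable exactly when the pie shrinks at least exponentially fast. For a hyperbolically shrinking pie, undecidability already holds in two-agent negotiations that end at the first agreement.

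## 1 Introduction

This paper asks which ways of discounting the future are compatible with the automatic verification of rational behavior. Mittelmann, Murano and Perrussel [2023] extended Strategy Logic with discounting in order to bring verification techniques to discounted games. Their logic is parameterized by an arbitrary set of discounting functions, and their examples use this freedom. One agent discounts hyperbolically and another exponentially. In a negotiation, one agent values different shares of a shrinking pie with different functions.

They analyze these examples through Nash equilibria. In a negotiation, however, a Nash equilibrium can rest on a threat that nobody would carry out. The bargaining model they start from [Rubinstein, 1982] owes its predictions to *subgame-perfect equilibria* (SPE), in which agents act rationally after every history.

One might expect SPE to be easy to verify here, whatever the functions. A finite prefix determines each payoff up to a small error, and equilibria always exist in turn-based games. But the credibility of a threat is judged when it is due, however small the stakes have become. A tiny difference in the far future can therefore decide the first move.

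To see why the shape of the discount matters, consider a traveler for whom a direct flight obtained at time $T$ is worth $d(T)$. She can also reserve an inferior flight at time $S$ and confirm it later, which is worth $d(S)/2$. The direct flight remains the better choice until $d$ has halved. Under exponential discounting, this window has the same length for all $S$. Under hyperbolic discounting, it grows with $S$. We show that the threats made inside the window can carry out an arbitrary computation, for a number of steps proportional to its length.

**Contribution.** We consider pure strategies in finite turn-based games, with goals built by $\wedge$ and $\vee$ from discounted reachability formulas. The discounting functions are fixed and positive, and their comparisons do not oscillate forever. We prove the following.

- If each agent's functions have *bounded lag*, meaning that a fixed delay makes each of them no larger than any other, then verifying SPE is PSPACE-complete. Different agents may discount at unrelated rates.
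- In **every** other case the problem is undecidable, for three agents with fixed goals. It is even undecidable whether the equilibrium payoff is unique.
- For a pie of size $1/(t+1)$, undecidability holds for two agents who only care about their share and the date of agreement. Here agreements may leave part of the pie unallocated.

The first two items give a complete classification for these goals (Theorem 1). Payoffs are always measured from the start of the game, so agents never change their preferences. The undecidability is thus unrelated to the time inconsistency usually associated with hyperbolic discounting.

**Outline.** Section 2 discusses related work and Section 3 defines the games. Section 4 introduces equilibria, states the dichotomy and applies it to negotiation. Section 5 proves the complexity results, and Section 6 concludes.

## 2 Related Work

Our goals are formulas of the discounted LTL of Almagor, Boker and Kupferman [2014], on which Mittelmann et al. [2023] build. Both papers study threshold model checking, where the speed of discounting affects the size of the automata. Almagor et al. also obtain undecidability after adding an averaging operator. Our goals have no averaging and no nested temporal operators, and we use only the semantics from these papers.

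The closest results concern quantitative reachability games, in which each agent wants to reach one target as early as possible. Their SPE outcomes form a regular language [Brihaye et al., 2015], and constrained existence of SPE is PSPACE-complete [Brihaye et al., 2020]. With a single target per agent, all strictly decreasing discounting functions induce the same preferences, so our question does not arise. Our upper bound adapts the method of Brihaye et al. [2020], which repeatedly strengthens constraints on plays. That method goes back to Flesch et al. [2010], and the use of worst equilibria as punishments to Abreu [1988]. Our main new ingredients are the undecidability constructions.

Bruyère et al. [2026] show that constrained existence of SPE is EXPTIME-complete for $\omega$-recognizable preferences, which have finitely many payoff classes. Known undecidability results for equilibria in graph games use chance moves [Ummels and Wojtczak, 2011] or accumulated quantities such as energy levels [Brice et al., 2023]. Our games have neither. For discounted sums, Brice et al. prove hardness for the target discounted-sum problem.

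Bargaining over a pie that shrinks in a non-stationary way was studied by Binmore [1987]. Gan et al. [2023] study a different model, in which the successive selves of one agent have different discount factors. Our two-agent reduction uses the multiplicative encoding of counters of Minsky [1967] and Conway [1972].

## 3 Games With Discounted Goals

A *discounting function* is a non-increasing function $d:\mathbb N\to(0,1]$ with limit $0$. We thus exclude functions that reach $0$.

**Definition 1.** A *turn-based game structure* consists of a finite directed graph on a set $V$ of positions, an initial position, an owning agent for each position, and a labeling of positions by sets of atomic propositions. Every position has a successor.

A *play* is an infinite path $\pi_0\pi_1\dots$ from the initial position. A *history* $h=\pi_0\dots\pi_s$ has *time* $s$. Its owner and successors are those of $\pi_s$. Every history counts as an extension of itself. A *sink* is a position whose only successor is itself.

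A *strategy* of agent $a$ chooses a successor at each history that $a$ owns. For a strategy profile $\sigma$, we write $\mathrm{Out}(h,\sigma)$ for the play that begins with $h$ and then follows $\sigma$.

**Definition 2.** The *reachability goals* over a set $D$ of discounting functions are given by
$$\psi ::= \alpha\,\mathbf U_d\,\beta \mid \psi\vee\psi \mid \psi\wedge\psi,$$
where $d\in D$ and $\alpha,\beta$ are propositional. We write $\mathbf F_d\,\beta$ for $\top\,\mathbf U_d\,\beta$.

We call $\alpha\,\mathbf U_d\,\beta$ an *atom*. It is *pending* as long as $\alpha\wedge\neg\beta$ holds. At the first time $T$ at which this is false, the atom is *met* if $\beta$ holds and *fails* otherwise. Its value on a play is $d(T)$ if it is met at time $T$, and $0$ if it is never met. Disjunction is maximum and conjunction is minimum. This is the semantics of Mittelmann et al. [2023].

A *game* is a structure together with a goal for each agent. The payoff $u_a(\pi)$ is the value of $a$'s goal on the whole play $\pi$. Since discounting functions tend to $0$, payoffs are continuous in the product topology on plays.

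## 4 Subgame Perfection in Discounted Games

### 4.1 Equilibria

A profile $\sigma$ is an *SPE from $h$* if
$$u_a(\mathrm{Out}(g,(\sigma'_a,\sigma_{-a})))\le u_a(\mathrm{Out}(g,\sigma))$$
for every history $g$ extending $h$, every agent $a$ and every strategy $\sigma'_a$. An SPE of the game is an SPE from the initial position. Let $\mathrm{Eq}(h)$ be the set of plays $\mathrm{Out}(h,\sigma)$ where $\sigma$ is an SPE from $h$.

We use three standard facts about finitely branching perfect-information games with continuous payoffs [Fudenberg and Levine, 1983].

- **(F1)** There is an SPE from every history.
- **(F2)** A profile is an SPE if and only if no agent gains, at any history, by changing only her move at that history.
- **(F3)** The space of profiles is compact. If $\sigma^k\to\sigma$, each $\sigma^k$ is an SPE for continuous payoffs $u^k$, and $u^k\to u$ uniformly, then $\sigma$ is an SPE for $u$.

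Thus $\mathrm{Eq}(h)$ is nonempty and compact. Let $\mu_a(h)$ be the least payoff of $a$ on $\mathrm{Eq}(h)$. The next lemma is the usual characterization by worst punishments.

**Lemma 1.** *A play $\pi$ extending $h$ belongs to $\mathrm{Eq}(h)$ if and only if $u_a(\pi)\ge\mu_a(gv)$ whenever $g$ is a prefix of $\pi$ extending $h$, $a$ owns $g$, and $v$ is a successor of $g$ not taken by $\pi$. Consequently, if $a$ owns $h$ and $v$ ranges over its successors, then*
$$\mu_a(h)=\max_v\mu_a(hv),\qquad \mathrm{Eq}(h)=\Big\{\pi\in\bigcup_v\mathrm{Eq}(hv): u_a(\pi)\ge\mu_a(h)\Big\}.\tag{1}$$

*Proof.* An SPE from $h$ is also an SPE from $gv$, so moving to $v$ gives $a$ at least $\mu_a(gv)$. This proves necessity.

For sufficiency, follow $\pi$, and after a first departure $gv$ switch to an SPE from $gv$ that is worst for the owner of $g$. This profile is an SPE by (F2). Applying the characterization at $h$ and at each $hv$ gives (1). ∎

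### 4.2 The Dichotomy

**Definition 3.** Let $D$ be a finite nonempty set of discounting functions.

- $D$ is *non-oscillating* if, for all $d,e\in D$ and $j\in\mathbb N$, the sign ($-$, $0$ or $+$) of $d(t+j)-e(t)$ is constant for all large $t$.
- $D$ has *bounded lag* if there is $K$ such that $d(t+K)\le e(t)$ for all $d,e\in D$ and all $t$.

Every function in a non-oscillating set is eventually strictly decreasing: take $e=d$ and $j=1$.

Call a function *exp-log* if, for large $t$, it is given by a real expression built from $t$, constants, arithmetic operations, $\exp$ and $\log$. Such functions are eventually monotone and of constant sign [Hardy, 1910]. Hence every finite set of exp-log discounting functions is non-oscillating. This covers exponential, quasi-hyperbolic and hyperbolic discounting.

**Definition 4.** Fix a finite nonempty collection $\mathfrak D$ of finite sets of discounting functions. The problem $\mathrm{SPE}[\mathfrak D]$ takes an LTL formula $\varphi$ and a game in which each agent's goal is over some member of $\mathfrak D$. It asks whether the outcome of some SPE satisfies $\varphi$.

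Asking whether all SPE satisfy $\varphi$ is the complement of this problem for $\neg\varphi$.

**Theorem 1.** *Suppose that every member of $\mathfrak D$ is non-oscillating. If every member has bounded lag, then $\mathrm{SPE}[\mathfrak D]$ is PSPACE-complete. Otherwise it is undecidable, even for three agents, fixed goals and a fixed formula $\varphi$.*

The functions need not be computable. The proof is in Sections 5.1 and 5.2.

### 4.3 Negotiation Over a Shrinking Pie

In the negotiation example of Mittelmann et al. [2023], receiving a share $w$ at time $t$ is worth $w\,d(t)$, where $d(t)$ is the size of the pie.

**Corollary 1.** *Let $d$ be an exp-log discounting function, let $W\subseteq(0,1]$ be finite with at least two elements, and let $D=\{wd:w\in W\}$. If $d(t)=O(\lambda^t)$ for some $\lambda<1$, then $\mathrm{SPE}[\{D\}]$ is PSPACE-complete. Otherwise it is undecidable.*

*Proof.* The set $D$ has bounded lag if and only if some $K$ satisfies $d(t+K)/d(t)\le\min W/\max W$ for all $t$. The ratio $d(t+1)/d(t)$ is exp-log, so it has a limit $\delta\le1$.

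If $\delta<1$, then $d$ decays at least exponentially and such a $K$ exists. If $\delta=1$, then $d(t)^{1/t}\to1$, and $d(t+K)/d(t)\to1$ for every $K$. So neither property holds. Apply Theorem 1. ∎

Table 1 gives some instances. Patient and hurried agents can be mixed freely. Undecidability arises when a single agent compares rewards whose time scales drift apart.

| Functions available to the agents | Verifying SPE |
|---|---|
| $\{2^{-t}\}$, $\{3^{-t}\}$ or $\{1/(t+1)\}$, depending on the agent | PSPACE-complete |
| Shares $\frac13,\frac12,\frac23$ of an exponential or quasi-hyperbolic pie | PSPACE-complete |
| Shares $\frac13,\frac12,\frac23$ of a pie of size $1/(t+1)$ or $2^{-\sqrt t}$ | undecidable |
| $\{2^{-t},3^{-t}\}$ for the same agent | undecidable |

*Table 1: Instances of Theorem 1.*

## 5 Verifying Equilibria With Discounting

### 5.1 Bounded Lag

**Theorem 2.** *If every member of $\mathfrak D$ is non-oscillating and has bounded lag, then $\mathrm{SPE}[\mathfrak D]$ is PSPACE-complete. Every positive instance has a finite-memory witness.*

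By the hypotheses, there is a constant $K\ge1$ such that, for $d,e$ in the same member of $\mathfrak D$:

- **(L1)** $e(t')<d(t)$ whenever $t'\ge t+K$;
- **(L2)** for $t,t'\ge K$, the sign of $d(t)-e(t')$ depends only on $d$, $e$ and $t-t'$.

Indeed, (L1) follows from bounded lag and eventual strict decrease. It leaves finitely many differences $t-t'$ to consider, and non-oscillation gives (L2) after enlarging $K$. All these comparisons are therefore determined by a fixed finite table.

**Types.** Let $n$ be the number of occurrences of atoms in the goals. The *stage* of a history of time $s$ records:

- $\min(s,2K)$, and whether each atom is pending, failed or met;
- the *age* $\min(s-T,K)$ of each atom met at a time $T$;
- for each agent, the ordering, with ties, of the values of her met atoms.

The *type* of a history is its stage together with its last position. The *level* of a stage is the sum of $\min(s,2K)$, the number of non-pending atoms, and all the ages. It is at most $\Lambda=2K+n(K+1)$, and it increases whenever the stage changes.

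A *mark* of agent $a$ at a history of time $s$ is either $0$, one of her met atoms, or a pair $(d,j)$, where $d$ is one of her functions and $j\ge1$. Its value is respectively $0$, the value of the atom, or $d(s+j)$. Its *delay* is $j$ in the last case and $0$ otherwise.

The type determines how any two marks of an agent compare. For two met atoms, the answer is recorded. A met atom of age $K$ exceeds every $(d,j)$ by (L1). In the remaining nonzero cases, both times are known relative to $s$ and exceed $s-K$. Then either $s<2K$ is known, or (L2) applies.

It follows that the type of $hv$ is computable in polynomial time from $v$ and the type of $h$. Moreover, for every continuation $\rho$, the payoff $u_a(h\rho)$ is the value of a mark that depends only on $\rho$ and the type of $h$.

**Demands.** A *demand* $r$ assigns to each type a mark of its owner. Write $r(h)$ for the value of that mark at $h$. Let $\mathrm{Cons}_r(h)$ be the set of plays $\pi$ extending $h$ such that, for every prefix $g$ of $\pi$ extending $h$, the owner of $g$ receives at least $r(g)$ on $\pi$. This set is closed, and its continuations depend only on the type of $h$.

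Call $r$ *sound* if $r(h)\le\mu_a(h)$ for every $h$, where $a$ owns $h$. In that case $\mathrm{Eq}(h)\subseteq\mathrm{Cons}_r(h)$, so we can define a new demand by
$$r'(h)=\max_v\ \min\{u_a(\pi):\pi\in\mathrm{Cons}_r(hv)\}.$$

**Lemma 2.** *If $r$ is sound, so is $r'$. If also $r'\le r$, then $\mathrm{Cons}_r(h)=\mathrm{Eq}(h)$ for all $h$.*

*Proof.* We have $r'(h)\le\max_v\mu_a(hv)=\mu_a(h)$, so $r'$ is sound.

Suppose that $r'\le r$, and let $\pi\in\mathrm{Cons}_r(h)$. Let the agents follow a plan, initially $\pi$. Whenever the owner $a$ of a history $g$ leaves the plan by moving to $v$, replace the plan by a play of $\mathrm{Cons}_r(gv)$ that minimizes $u_a$. At every $g$, following the plan gives the owner at least $r(g)$, and a single deviation gives at most $r'(g)$. By (F2), this profile is an SPE from $h$. ∎

**Lemma 3.** *Let $r$ be sound, with delays at most $M$ at all types reachable from $h$. Then $r'(h)$ is the value of a mark of delay at most $1+nL$, where $L=3K+|V|+M$.*

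*Proof.* Let $h$ have time $s$ and owner $a$. Fix a successor $v$ and a play $\pi\in\mathrm{Cons}_r(hv)$ minimizing $u_a$.

Each atom changes status at most once. So there is $i$ with $s+1\le i\le s+1+nL$ such that no status changes at times $i+1,\dots,i+L$. The stage is constant from $i+2K$ to $i+L$. Hence the type repeats at two times $i_1<i_2$ in $[i+2K,\ i+2K+|V|]$.

Let $\pi'$ follow $\pi$ until $i_2$ and then repeat this cycle forever. Atoms met by time $i$ keep their values, and all others have value $0$ on $\pi'$. Thus $u_a(\pi')\le u_a(\pi)$.

We check that $\pi'\in\mathrm{Cons}_r(hv)$. Take a prefix $g$ of time $s'$, where $s<s'<i_2$, with owner $b$ and $y=r(g)>0$. Then $y\ge d(s'+M)$ for some function $d$ of $b$. Since $i+L\ge s'+M+K$, (L1) shows that atoms of $b$ met after time $i+L$ have value below $y$. So the same atoms of $b$ have value at least $y$ on $\pi$ and on $\pi'$, and $u_b(\pi')\ge y$.

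Every longer prefix of $\pi'$ has the same type and continuation as a prefix of time in $[i_1,i_2)$, so its demand is satisfied too. Hence $\pi'$ is also a minimizer. Its payoff is $0$ or the value of an atom met by time $i$. ∎

*Proof of Theorem 2.* For hardness, take one agent with goal $\mathbf F_d\bot$. Every play is an SPE outcome, so the problem contains existential LTL model checking [Sistla and Clarke, 1985].

*The fixed point.* Start from $r=0$ and process the stages by decreasing level. On the types of the current stage, repeat the update $r:=\max(r,r')$ until nothing changes. This terminates, because only finitely many marks exceed a given positive value.

The value of $r'$ at a type depends only on the types reachable from it. So the final demand satisfies $r'\le r$ everywhere, and Lemma 2 gives $\mathrm{Cons}_r=\mathrm{Eq}$.

*Size of the marks.* Suppose that the demand at a type first becomes positive in a round in which all reachable delays are at most $M$. Afterwards its value can only increase. By Lemma 3 and (L1), every mark it will ever carry has delay at most
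$$\Phi(M)=K+1+n(3K+|V|+M).$$
A stage has at most $|V|$ types, so at most $|V|$ of its rounds make a new demand positive. By induction on the level, all delays are bounded by the result of applying $\Phi$ to $0$ a total of $(\Lambda+1)|V|$ times. This number has polynomially many bits.

*An automaton.* The set $\mathrm{Cons}_r(h)$ is recognized by a deterministic safety automaton whose states have polynomial size. The automaton stores the current type and the largest demand made so far by each agent. A positive demand has the form $d(T)$. It is stored like an extra atom met at time $T$: first by a binary countdown, then by its age and its place in the ordering.

The automaton rejects when a stored demand of age $K$ exceeds the value of the agent's goal with pending atoms set to $0$. By (L1), no later event could satisfy that demand. Each stored demand increases only finitely often, so every violation is eventually detected.

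For a mark $y$, the condition $u_a\le y$ is monitored in the same way. The automaton rejects as soon as the goal, with pending atoms set to $0$, exceeds $y$.

*Polynomial space.* To compute the final demand at a type, run the iteration on the at most $|V|$ reachable types of the same stage. The value $r'(h)$ is the least mark $y$ such that, for every $v$, some play of $\mathrm{Cons}_r(hv)$ has $u_a\le y$. We enumerate the marks within the delay bound and test nonemptiness of the automata, using Savitch's theorem. Demands at higher levels are recomputed recursively when needed. The recursion has depth at most $\Lambda+1$, and each call uses polynomial space.

Finally, we test on the fly whether the product of the automaton for $\mathrm{Cons}_r$ with a Büchi automaton for $\varphi$ [Vardi and Wolper, 1986] is nonempty. If so, it accepts an ultimately periodic play. The minimizers in Lemma 2 can also be chosen ultimately periodic, one for each type and successor. The profile constructed there then has finite memory. ∎

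### 5.2 Unbounded Lag

We reduce from the halting problem for two-counter machines [Minsky, 1967]. A machine starts in state $q_0$ with counters $n_1=n_2=0$. Each state tests one counter $n_j$ and has two transitions, one for $n_j=0$ and one for $n_j>0$. A transition has a target state and an update $\delta\in\{-1,0,1\}^2$. It changes at most one counter, and it decrements only a counter just tested positive.

No transition enters $q_0$. Both transitions of a distinguished state $q_H\ne q_0$ return to $q_H$ with no update. The machine *halts* if it reaches $q_H$.

**Theorem 3.** *Let $d,e,d_B,d_C$ be discounting functions, with $d,d_B,d_C$ eventually strictly decreasing. Suppose that for every $K$ there is $t$ with $d(t+K)>e(t)$. Give three agents the goals*
$$\psi_{\rm Ann}=\mathbf F_d\,p_A\vee(\mathbf F_e\,\mathit{res}\wedge\mathbf F_d\,\mathit{conf}),\qquad \psi_{\rm Bob}=\mathbf F_{d_B}\,p_B,\qquad \psi_{\rm Carl}=\mathbf F_{d_C}\,p_C.$$
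*There are fixed payoff vectors $P$ and $P'$, giving Ann a positive payoff and $0$ respectively, with the following property. From any machine one can compute a game whose set of SPE payoffs is $\{P\}$ if the machine halts and $\{P,P'\}$ otherwise.*

Ann is the traveler of the introduction, with $\mathit{res}$ for reserving and $\mathit{conf}$ for confirming. The counters will be stored in the longest delays with which she can credibly be threatened. The simulated computation runs backward in time.

**Costs.** Fix $t_0$ from which $d,d_B,d_C$ are strictly decreasing. No proposition will hold before $t_0$. Write $T_p$ for the first time at which $p$ holds, or $\infty$ if it never does. Bob and Carl minimize the *costs* $T_{p_B}$ and $T_{p_C}$.

Extend $d$ to a continuous strictly decreasing function on $[t_0,\infty]$. Define
$$\Delta(S)=\min\{x\ge t_0:d(x)\le e(S)\},\qquad \Delta(\infty)=\infty.$$
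For $T\ge t_0$ we have $\min(e(S),d(T))=d(\max(\Delta(S),T))$. Hence Ann minimizes the cost
$$\min\big(T_{p_A},\ \max(\Delta(T_{\mathit{res}}),T_{\mathit{conf}})\big).$$
For finite $S$, the number $\Delta(S)$ is finite. By hypothesis, $\Delta(S)-S$ is unbounded.

Call a history *fresh* if none of $p_A,p_B,p_C,\mathit{conf}$ holds before its last position. The equilibrium cost vectors of a fresh history depend only on its last position $v$, its time $s$, and the time $S$ of the reservation, if one has occurred. We denote their set by $\mathcal W(v,s)$, leaving $S$ and $\Delta=\Delta(S)$ implicit. Coordinates are ordered Ann, Bob, Carl, and all are at least $s$.

Let $A(v,s)$ and $B(v,s)$ be the largest costs of Ann and Bob in $\mathcal W(v,s)$. In terms of costs, (1) says that an equilibrium of a successor survives if and only if the owner's cost in it is at most her worst cost at every successor. In particular, at an unlabeled position of Ann, $A$ is the minimum of its values at the successors.

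Below, positions are unlabeled unless stated otherwise. We identify each gadget with its entry position.

**Constants and menus.** There are two kinds of *constants*. The constant $\kappa$ is a sink labeled $\mathit{conf}$. The constant $\tau_k$ is a path of $k$ edges ending in a sink labeled $p_A$. After a reservation,
$$A(\kappa,t)=\max(\Delta,t),\qquad A(\tau_k,t)=t+k.$$

A *menu* is a subgraph with no outgoing edge, owned entirely by Carl, whose entry is labeled $p_C$. Carl is indifferent inside it, so every play in it is an equilibrium outcome. We use the following menus.

- For a constant $y$, the menu $\hat y$ is a copy of $y$ with $p_C$ added at the entry. Its only cost vector at time $t$ is $(A(y,t),\infty,t)$.
- For $-2\le k\le2$, the menu $\mathrm{Wait}_k$ has an entry with a self-loop and an edge to a path $z_{-2}z_{-1}z_0z_1z_2$, where $z_2$ is a sink. Position $z_0$ is labeled $p_A$ and $z_k$ is labeled $p_B$. Its cost vectors at time $t$ are $(\infty,\infty,t)$ and $(T,T+k,t)$ for all integers $T\ge t+3$.

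**Filters.** Let $a$ be Ann or Bob, let $L_1,\dots,L_J$ be menus, and let $v_1,\dots,v_J$ be positions not labeled $p_C$. The gadget
$$\mathrm{Filter}_a[(L_1,v_1),\dots,(L_J,v_J)]$$
is a position of Carl with successors $w_0,\dots,w_J$. Position $w_0$ leads to a sink labeled $p_A,p_B,p_C$. For $j\ge1$, position $w_j$ belongs to $a$ and has successors $L_j$ and $v_j$.

**Lemma 4.** *For this filter $f$, the set $\mathcal W(f,t-2)$ consists of $(t,t,t)$ and, for each $j$, those vectors of $\mathcal W(L_j,t)$ in which $a$'s cost is at most her worst cost in $\mathcal W(v_j,t)$.*

*Proof.* Every continuation costs Carl at least $t$, and $w_0$ guarantees him $t$. By (1), exactly the equilibria of the successors that cost him $t$ survive. This excludes every play through a $v_j$. By (1) at $w_j$, a vector of $L_j$ survives there exactly under the stated condition. ∎

Thus the subgames $v_j$ serve only as threats. They set a bound, but none of their own outcomes remains. This is what will allow a stored number to decrease as well as increase.

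**Rules.** Let $v,v_1,\dots,v_J$ be positions not labeled $p_C$, let $y_1,\dots,y_J$ be constants, and let $-2\le k\le2$. Define $\mathrm{Rule}(v,k;\ v_1<y_1,\dots,v_J<y_J)$ to be the gadget $f$ given by
$$f'=\mathrm{Filter}_{\rm Ann}[(\mathrm{Wait}_k,v),(\hat y_1,v_1),\dots,(\hat y_J,v_J)],\qquad f=\mathrm{Filter}_{\rm Bob}[(\mathrm{Wait}_0,f')].$$
The *guard* $v_j<y_j$ holds at time $t$ if $A(v_j,t)<A(y_j,t)$.

**Lemma 5.** *Let $x=A(v,t)$. If $x=\infty$ or some guard fails at time $t$, then $A(f,t-4)=\infty$. If all guards hold and $t+3\le x<\infty$, then $A(f,t-4)=\lfloor x\rfloor+k$.*

*Proof.* By Lemma 4, the set $\mathcal W(f',t-2)$ consists of:

- the vector $(t,t,t)$;
- the vectors $(T,T+k,t)$ with $t+3\le T\le x$, where $T$ is an integer or $\infty$;
- the vector $(A(y_j,t),\infty,t)$ for each failing guard.

So $B(f',t-2)$ is $\infty$ in the first case, and $\lfloor x\rfloor+k\ge t+1$ in the second.

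By Lemma 4 again, $\mathcal W(f,t-4)$ consists of $(t-2,t-2,t-2)$ and the vectors $(T,T,t-2)$ with $t+1\le T\le B(f',t-2)$. In both cases $A(f,t-4)=B(f',t-2)$. ∎

**Registers.** For each state $q$, counter $i\in\{1,2\}$ and sign $\epsilon\in\{1,-1\}$, create a position $X(q,i,\epsilon)$ of Ann, called a *register*. Its successors are an unlabeled sink and the following rules.

- The register $X(q_0,i,\epsilon)$ has the *initial rule*
$$\mathrm{Rule}(\kappa,-\epsilon;\ \tau_5<\kappa,\ \kappa<\tau_{10}).$$
- For each transition from $q$ to $q'$ that tests counter $j$ and has update $\delta$, the register $X(q',i,\epsilon)$ has the rule
$$\mathrm{Rule}\big(X(q,i,\epsilon),\ 2\epsilon\delta_i;\ X(q,j,\theta)<\kappa\big).$$
Here $\theta=1$ for the test $n_j=0$, and $\theta=-1$ for the test $n_j>0$.

The *value* of a register $X$ at time $s$ is $A(X,s)$. It is the least value of its rules, which read their inputs at time $s+5$.

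Fix a reservation time $S$ and put $N=\lfloor\Delta\rfloor$. Call an integer $s$ a *start* if $s+10<\Delta<s+15$. The starts are four or five consecutive integers.

**Lemma 6.** *For $s>S$, the value of $X(q,i,\epsilon)$ at time $s$ is finite if and only if there is $m\ge0$ such that $s+5m$ is a start and the machine is in state $q$ after $m$ steps. In that case the value is*
$$N+\epsilon(2n_i-1),$$
*where $n_i$ is the content of counter $i$ after $m$ steps.*

*Proof.* We use downward induction on $s$. Put $t=s+5$.

Suppose first that $t\ge\Delta$. Every rule has a guard $v<\kappa$, and it fails because $A(v,t)\ge t=A(\kappa,t)$. So all registers have value $\infty$. No $s+5m$ is a start, so the claim holds.

Now let $t<\Delta$, so that $A(\kappa,t)=\Delta$. The two guards of an initial rule hold exactly when $s$ is a start. There is at most one $m\ge0$ for which $s+5m$ is a start.

*Case 1: there is no such $m$.* The initial rules fail, and by induction all registers are infinite at time $t$. So they are all infinite at time $s$.

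*Case 2: $m=0$.* Again all registers are infinite at time $t$. Since $\Delta>t+5$, Lemma 5 gives the initial rules the value $N-\epsilon$, as required.

*Case 3: $m\ge1$.* The initial rules fail. Let $(q,n_1,n_2)$ be the configuration after $m-1$ steps. By induction, only the registers of $q$ are finite at time $t$. As $N\le\Delta<N+1$, we have
$$N+(2n_j-1)<\Delta\iff n_j=0,\qquad N-(2n_j-1)<\Delta\iff n_j>0.$$
So the guards select exactly the transition taken by the machine.

Since $n_i\le m-1$ and $N\ge s+5m+10$, each finite input is at least $N-2m+1\ge t+3$. Lemma 5 applies and gives
$$N+\epsilon(2n_i-1)+2\epsilon\delta_i=N+\epsilon(2(n_i+\delta_i)-1).$$
All other rules have value $\infty$. ∎

*Proof of Theorem 3.* Let $H=X(q_H,1,1)$. Add two positions of Ann, $\mathit{idle}$ and $\mathit{book}$. The first has a self-loop and an edge to the second. The second is labeled $\mathit{res}$ and has two paths to $H$, of lengths one and two. By (1),
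$$A(\mathit{book},S)=\min\big(A(H,S+1),\,A(H,S+2)\big),$$
where the reservation time is $S$.

If the machine does not halt, this value is $\infty$ for every $S$, by Lemma 6. Lemma 1 then shows that staying in $\mathit{idle}$ forever is an equilibrium outcome. So $A(\mathit{idle},t)=\infty$ for all $t\ge t_0$.

Suppose that the machine halts after $m_H$ steps. There are arbitrarily large $S$ with $\Delta(S)-S>5m_H+17$. For such an $S$, one of $S+1$ and $S+2$ is congruent modulo $5$ to a start, and it lies at least $5m_H$ below that start. By Lemma 6, $A(\mathit{book},S)$ is finite. Applying (1) along the self-loop shows that $A(\mathit{idle},t)$ is finite for all $t\ge t_0$.

Finally, let $L$ be the menu consisting of one sink labeled $p_C$. The game begins with a path of $t_0$ edges leading to $\mathrm{Filter}_{\rm Ann}[(L,\mathit{idle})]$. Put $t=t_0+2$. By Lemma 4, the equilibrium cost vectors are $(t,t,t)$ and, exactly when the machine does not halt, $(\infty,\infty,t)$. Take $P=(d(t),d_B(t),d_C(t))$ and $P'=(0,0,d_C(t))$. ∎

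In particular, no algorithm approximates Ann's worst SPE payoff with an error smaller than the constant $d(t_0+2)/2$.

*Proof of Theorem 1.* The first case is Theorem 2. Otherwise, some $D\in\mathfrak D$ does not have bounded lag. Since $D$ is finite and its functions are non-increasing, a single pair $d,e\in D$ violates the bound for every $K$. Apply Theorem 3 with $d_B=d_C=d$. In the resulting game, some SPE satisfies $\mathbf G\neg p_A$ if and only if the machine does not halt. ∎

### 5.3 Two-Agent Negotiation

Theorem 3 uses a third agent and a conjunction. For hyperbolic discounting, we can dispense with both.

A *hyperbolic negotiation* is a two-agent game in which some sinks are *agreements*. Each agreement assigns nonnegative shares $(w_A,w_B)$ with $w_A+w_B\le1$. Reaching it at time $T$ pays $(w_A,w_B)/(T+1)$, and never agreeing pays $(0,0)$. With $d(t)=1/(t+1)$, the goals have the form $\bigvee_{w>0}\mathbf F_{wd}\,\mathit{share}_{a,w}$, as in the negotiation example of Mittelmann et al. [2023].

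**Theorem 4.** *For hyperbolic negotiations over a suitable fixed finite set of rational shares, it is undecidable whether some SPE pays $(0,0)$. It is also undecidable whether the SPE payoff is unique.*

*Proof.* Call $T+1$ the *date* at time $T$. For readability, we multiply all shares by $3$.

*Encoding.* A date $m=2^{n_1}3^{n_2}7^j$, with $j\ge1$, encodes the counters $n_1,n_2$. For any state $q\neq q_H$ and any integer $m\ge7$, select a transition of $q$ by reading $n_1>0$ as $2\mid m$ and $n_2>0$ as $3\mid m$. If this transition has target $q'$ and update $\delta$, put
$$\gamma=7\cdot2^{\delta_1}3^{\delta_2}\in\{\tfrac73,\tfrac72,7,14,21\}.$$
Then $\gamma m$ is an integer and $\gamma m\ge m+7$. Starting from $(q_0,7)$, the map $(q,m)\mapsto(q',\gamma m)$ simulates the machine. Positions will record the date modulo $6$, so the graph can select $q'$ and $\gamma$.

*Blocks.* The game has a block for each state. When the block of $q$ is entered at date $m-5$, we call it block $(q,m)$. The game starts with one forced move into block $(q_0,7)$.

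Put $\eta=1/22$, so that $\eta<1/\gamma$. Block $(q_H,m)$ is a forced path to the agreement $(\eta,2)$ at date $m$. The other blocks have entry $z_1$ and are given in Table 2.

| Position | Owner | First option | Second option |
|---|---|---|---|
| $z_1$ | Ann | stop with $(0,0)$ | go to $z_2$ |
| $z_2$ | Bob | stop with $(\eta,2)$ | go to $z_3$ |
| $z_3$ | Ann | stop with $(0,2)$ | go to $z_4$ |
| $z_4$ | Bob | stop with $(0,1/\gamma)$ | go to $z_5$ |
| $z_5$ | Ann | stop with $(1/\gamma,1)$ | go to $z_6$ |
| $z_6$ | Ann | stay in $z_6$ | go to $z_7$ |
| $z_7$ | Bob | stop with $(1,1)$ | enter the block of $q'$ |

*Table 2: The block of a non-halting state.*

Stopping at any of $z_1,\dots,z_5$ leads along a forced path to the agreement at date $m$. By choosing how long to stay in $z_6$, Ann determines the next block $(q',m')$, and every $m'\ge m+7$ is possible. Stopping at $z_7$ leads along a forced path to the agreement at that date $m'$.

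Call a block *live* if $(0,0)$ is an equilibrium payoff at its entry. Within a given block, we write $\mu_A(z_i)$ and $\mu_B(z_i)$ for the worst equilibrium payoffs of Ann and Bob at $z_i$.

*Claim 1. If block $(q,m)$ is not live, its only equilibrium payoff is $(\eta,2)/m$. If it is live, its equilibrium payoffs are $(\eta,2)/m$, $(0,2)/m$ and $(0,0)$. A non-halting block is live if and only if $\mu_A(z_4)=0$.*

This is clear for halting blocks. In the other blocks, Bob secures $2/m$ by stopping at $z_2$. The only other continuation that gives him as much is Ann's stop at $z_3$. By (1), that stop is an equilibrium exactly when $\mu_A(z_4)=0$. At $z_1$, all equilibria of $z_2$ survive, and stopping survives exactly when one of them gives Ann $0$. This proves the claim.

*Claim 2. A non-halting block $(q,m)$ is live if and only if $(q',\gamma m)$ is live.*

Consider $z_7$ with next block $(q',m')$. By Claim 1 and (1), the payoff $(\eta,2)/m'$ is always an equilibrium payoff there. The payoff $(1,1)/m'$ is one exactly when $(q',m')$ is live. All other equilibrium payoffs give Ann $0$.

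At $z_5$, Ann can secure $1/(\gamma m)>\eta/m$. So every equilibrium payoff at $z_5$ is either $(1/\gamma,1)/m$, or $(1,1)/m'$ with $m'\le\gamma m$ and $(q',m')$ live.

Conversely, suppose that $(q',\gamma m)$ is live. Consider the play from $z_5$ in which Ann selects $m'=\gamma m$ and Bob then stops. We check the conditions of Lemma 1.

- Stopping at $z_5$ gives Ann the same payoff, $1/(\gamma m)$.
- If she leaves $z_6$ earlier, she can be punished with a payoff below $\eta/m$.
- If she stays longer, she gets at most $1/(\gamma m+1)$.
- If Bob enters the next block, he can be punished with $0$.

So this play is an equilibrium outcome. We have shown that $\mu_B(z_5)\le1/(\gamma m)$ if and only if $(q',\gamma m)$ is live.

By (1), this inequality is exactly the condition for Bob's stop at $z_4$ to be an equilibrium. That stop is the only possible equilibrium at $z_4$ giving Ann $0$, because all equilibria at $z_5$ give her a positive payoff. Claim 2 now follows from Claim 1.

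*Conclusion.* Halting blocks are not live. So if the machine halts, Claim 2 shows that $(q_0,7)$ is not live.

Suppose that the machine does not halt. For an integer $R$, modify the payoffs by assigning $(0,0)$ to every play that visits $z_4$ in a block $(q,m)$ with $m\ge R$. The modified payoffs are continuous and differ from the original ones by at most $2/R$.

Consider the blocks entered before any such visit. The proof of Claim 1 still applies to them, and it shows that every non-halting block with $m\ge R$ is live. The proof of Claim 2 still applies when $m<R$. Following the computation until its date is at least $R$, we conclude that $(q_0,7)$ is live in the modified game.

Hence each modified game has an SPE in which Ann stops at the first $z_1$. By (F3), a subsequence of these profiles converges, as $R\to\infty$, to an SPE of the original game with the same move.

Thus the initial block is live if and only if the machine does not halt. Claim 1 gives both statements of the theorem. Dividing the shares by $3$ restores $w_A+w_B\le1$. ∎

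## 6 Conclusion and Discussion

For turn-based games with discounted reachability goals and non-oscillating functions, bounded lag is the exact boundary for verifying subgame-perfect equilibria. With bounded lag, the subgames fall into finitely many types and the problem is PSPACE-complete. Without it, credible threats can simulate any two-counter machine. In that case, no logic with decidable model checking can effectively express that some SPE satisfies a given LTL property. This limits any extension of discounted Strategy Logic that aims to capture subgame perfection for arbitrary discounting functions.

Several questions remain open. The general lower bound uses three agents and one conjunction, and we removed these only for the hyperbolic pie. The classification may differ for two agents, or for purely disjunctive goals. The lower bounds carry over to concurrent game structures, but the upper bound is proved only for turn-based ones. Finally, our results concern properties of the set of equilibria. They do not settle whether some SPE can always be computed when the lag is unbounded.
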